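# Critical Values for the Sub-sampled Split Maximal Power L$q$RT within the Exponential Dispersion Family

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delong and Wüthrich test the calibration of mean estimates within the Exponential Dispersion Family (EDF) with split $L_q$-likelihood ratios built from an isotonic regression. The most powerful split test in their simulations maximizes over a grid of $K$ values of $q$, averages over $B$ random splits and rejects at $1/\alpha$. They ask whether it has level $\alpha$ for $B>1$. We show that in general it does not. For every split ratio and every $B$, there are gamma null models and grids under which the $B$ maxima are asymptotically independent Pareto variables. We then determine the necessary correction. For $\alpha\le 1/5$, the smallest critical value that is valid for all members of the EDF, all split ratios and all grids of $K$ points is
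$$\frac{\Lambda+O(\log(2+\Lambda))}{\alpha},\qquad \Lambda=K\big(1-B^{-1/K}\big).$$
At any fixed split ratio it has the same order as $K,B\to\infty$. Finally, in every member of the EDF and at every split ratio, suitable case weights, grids and numbers of splits bring the type I error of the uncorrected test arbitrarily close to one.

## 1 Introduction

Consider a response $Y$ with features $\mathbf X$, and a fitted regression function $\widehat\mu$ that is used to predict $Y$.

**Definition 1.** The function $\widehat\mu$ is *mean-calibrated* if $\mathbb E[Y\mid\widehat\mu(\mathbf X)]=\widehat\mu(\mathbf X)$ almost surely. It is *mean-specified* if $\mathbb E[Y\mid\mathbf X]=\widehat\mu(\mathbf X)$ almost surely.

In insurance pricing, these properties rule out systematic transfers between premium classes, so one wants to test them. Universal inference, due to Wasserman et al. (2020), does this without simulating a null distribution. An alternative is fitted on one part of the data, and a likelihood ratio is evaluated on the other. This ratio is an e-variable, that is, it is non-negative with null expectation at most one. It can therefore be averaged over random splits and compared with $1/\alpha$; see also Dunn et al. (2023). Henzi et al. (2023) combine this method with isotonic regression for binary responses, and Delong and Wüthrich (2025) extend it to the EDF.

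Delong and Wüthrich also introduce the split $L_q$-Likelihood Ratio Test (L$q$RT), which shrinks the fitted alternative towards the null by a factor $q\in(0,1]$. Their Theorem 6 shows that, on a single split, one may maximize over $q$ and keep the critical value $1/\alpha$. The reason is that the statistics for different $q$ are comonotonic; see Blier-Wong and Wang (2024) and Ramdas and Wang (2025, Lemma 15.4). Averaging these maxima over $B$ splits gives the *sub-sampled split maximal power L$q$RT*. It has the highest power among the split tests in their Section 5.4, and its simulated type I error is about $0.5\%$ at the nominal level $5\%$. Whether it controls the type I error for $B>1$ is posed as an open question at the end of their Section 4.3.

The closest results concern the harmonic mean of p-values, see Wilson (2019), because the reciprocal of each maximum is a p-value. Vovk and Wang (2020) show that under arbitrary dependence the harmonic mean of $B$ p-values needs a correction factor asymptotic to $\log B$. Chen et al. (2024), building on Chen, Embrechts and Wang (2025), show that it is anti-conservative for independent uniform p-values. They also find that a factor close to one suffices under certain kinds of positive dependence. These results do not decide the question. Here the p-values are typically conservative, they come from overlapping splits of one sample, and their dependence is dictated by isotonic regression.

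We answer the question in the negative and find the correction. Let $K$ be the size of the grid and $s$ the share of the data used for validation.

- We prove a finite-sample tail bound that depends on both $K$ and $B$. It contains the single-split result, the Bonferroni factor $K$ and the factor of Vovk and Wang as special or limiting cases (Theorem 1).
- For every $s$ and $B$, we construct gamma null models and grids for which the $B$ p-values are asymptotically independent and uniform. Hence the test fails for every $B\ge2$ and every $\alpha\in(0,1)$ (Theorem 2).
- For $\alpha\le1/5$, the critical value from Theorem 1 is asymptotically optimal as $K,B\to\infty$, among those valid for all null models, split ratios and grids. At a fixed $s$, it is asymptotically within a factor $e/s$ of optimal (Theorem 3).
- The failure occurs in every member of the EDF. If $s$ may be small and $B$ large, it occurs with unit weights for the grid $\{0.1,\dots,1\}$ and $\alpha=0.05$ (Theorem 4).

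The paper is organized as follows. Section 2 defines the test. Section 3 proves the upper bound. Section 4 constructs the gamma models and derives the lower bounds. Section 5 treats the other members of the EDF, and Section 6 concludes.

## 2 Statistical set-up

A member of the EDF has densities
$$p(y)=\exp\Big(\frac{y\theta-\kappa(\theta)}{\phi/v}+a(y,v/\phi)\Big),$$
with cumulant function $\kappa$, known dispersion $\phi>0$ and case weight $v>0$. The canonical parameter $\theta$ lies in the interior of the effective domain, where $\kappa''>0$. The mean is $\kappa'(\theta)$ and the variance is $\phi\kappa''(\theta)/v$.

The test sample $(Y_i,\mathbf X_i,V_i)_{i=1}^n$ is i.i.d., and $\widehat\Theta_i=(\kappa')^{-1}(\widehat\mu(\mathbf X_i))$. We speak of a *null model* if, given $(\mathbf X_i,V_i)$, the response $Y_i$ follows the chosen member with parameter $\widehat\Theta_i$ and weight $V_i$. In a null model, $\widehat\mu$ is mean-specified and mean-calibrated, and the ordering assumptions of Delong and Wüthrich hold. A *grid* is a finite set $\mathcal I\subset(0,1]$ that contains $1$.

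---

**Sub-sampled split maximal power L$q$RT**

- Draw a validation set $\mathcal D_0$ uniformly among the subsets of $\{1,\dots,n\}$ of size $\lfloor ns\rfloor\ge1$, where $s\in(0,1)$. Its complement is the training set $\mathcal D_1$.
- On $\mathcal D_1$, compute the isotonic regression $\widetilde\mu$ of $Y_i$ on $\widehat\mu(\mathbf X_i)$ with weights $V_i$. Tied predictions receive the same fitted value. Put $\widehat\Xi_i=(\kappa')^{-1}\big(\widetilde\mu(\widehat\mu(\mathbf X_i))\big)$.
- For $q\in\mathcal I$, compute
$$E^q=\prod_{i\in\mathcal D_0}\exp\Big(\frac{V_i}{\phi}\Big[qY_i(\widehat\Xi_i-\widehat\Theta_i)-\kappa\big(\widehat\Theta_i+q(\widehat\Xi_i-\widehat\Theta_i)\big)+\kappa(\widehat\Theta_i)\Big]\Big).\tag{2.1}$$
- Repeat this for $B$ independent splits of the same sample, and set
$$M_b=\max_{q\in\mathcal I}E^q_b,\qquad \overline M_B=\frac1B\sum_{b=1}^BM_b.$$
- Reject if $\overline M_B\ge t$. The proposed critical value is $t=1/\alpha$.

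---

The fit has to be extended to predictions that do not occur in $\mathcal D_1$, and it has to be modified if it reaches the boundary of the mean domain. We allow any rules for this that ignore the validation responses and give interior parameters. In our examples these rules are invoked with probability tending to zero.

**Definition 2.** The *universal critical value* $t_s^*(\alpha,K,B)$ is the infimum of all $t>0$ such that $\mathbb P(\overline M_B\ge t)\le\alpha$ at split ratio $s$, for all null models, all sample sizes and all grids with at most $K$ points. We put $t^*=\sup_{0<s<1}t_s^*$.

Throughout, we write
$$\Lambda=K\big(1-B^{-1/K}\big).$$
This quantity lies between $(1-e^{-1})\min\{K,\log B\}$ and $\min\{K,\log B\}$.

## 3 A valid critical value

Comonotonicity gives $\mathbb P(M_b>x)\le1/x$. On a finite grid, this bound cannot be attained for all $x$ at once. The next lemma quantifies the gain.

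**Lemma 1.** In every null model, for every grid with at most $K$ points and all $0<\ell<L$,
$$\int_\ell^L\mathbb P(M_b>x)\,dx\le K\big(1-(\ell/L)^{1/K}\big).$$

**Proof:** We condition on the split, the training data and all pairs $(\mathbf X_i,V_i)$. Then $E^q=\exp(qZ-c_q)$, with constants $c_q$ and one random variable $Z$ that does not depend on $q$. Each $E^q$ is a likelihood ratio, so it has mean one.

We have $E^q>x$ if and only if $Z>(\log x+c_q)/q$. These thresholds are affine in $\log x$, and their minimum over $q$ has at most $K$ affine pieces. Hence there are $\ell=x_0\le\dots\le x_K=L$ and $q_j\in\mathcal I$ such that $\{M_b>x\}=\{E^{q_j}>x\}$ for $x\in[x_{j-1},x_j]$. Since survival functions are non-increasing,
$$\int_{x_{j-1}}^{x_j}\mathbb P(E^{q_j}>x)\,dx\le\Big(1-\frac{x_{j-1}}{x_j}\Big)\int_0^{x_j}\mathbb P(E^{q_j}>x)\,dx\le1-\frac{x_{j-1}}{x_j}.$$
The ratios $x_{j-1}/x_j$ have product $\ell/L$, so their sum is at least $K(\ell/L)^{1/K}$. Summing over $j$ and removing the conditioning proves the claim. ∎

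We combine the lemma with the truncation argument of Embrechts and Puccetti (2006); see also Vovk and Wang (2020).

**Theorem 1.** In every null model, for every split ratio, every grid with at most $K$ points and every $t>0$,
$$\mathbb P(\overline M_B\ge t)\le\frac{C_{K,B}}t,\qquad C_{K,B}=\inf_{0<r<1}K\big(1-r^{1/K}\big)\Big(1+\frac{Br}{1-r}\Big).$$
Moreover, $C_{K,1}=1$ and $C_{K,B}\le\min\{K,\ \Lambda+2+\log(1+\Lambda)\}$.

**Proof:** Fix $r$, and put $L=Bt/(1-r+Br)$ and $\ell=rL$. Then $L-\ell=B(t-\ell)$ and $t/(t-\ell)=1+Br/(1-r)$. Let $f(x)=\min\{(x-\ell)_+,L-\ell\}$.

If $\overline M_B\ge t$, then $\sum_b(M_b-\ell)_+\ge L-\ell$, and therefore $\sum_bf(M_b)\ge L-\ell$. Markov's inequality and Lemma 1 give
$$\mathbb P(\overline M_B\ge t)\le\frac{\mathbb E[f(M_1)]}{t-\ell}\le\frac{K(1-r^{1/K})}{t-\ell}.$$
This is the first claim. Letting $r\downarrow0$ gives $C_{K,B}\le K$. For $B=1$ the expression under the infimum is $K(1-r^{1/K})/(1-r)\ge1$, and it tends to one as $r\uparrow1$.

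For $B\ge2$, take $r=1/(1+B\Lambda)$, which is at least $B^{-1}(1+\Lambda)^{-1}$. Using $1-xy\le(1-x)+(1-y)$ for $x,y\in[0,1]$, we get $K(1-r^{1/K})\le\Lambda+\log(1+\Lambda)$. Thus
$$C_{K,B}\le\big(\Lambda+\log(1+\Lambda)\big)(1+1/\Lambda)\le\Lambda+2+\log(1+\Lambda).\qquad∎$$

**Example:** Replacing $K(1-r^{1/K})$ by the larger value $\log(1/r)$ gives the harmonic mean constant of Vovk and Wang (2020). For $K=10$ and $B=1000$, that constant is about $10.1$ and the Bonferroni factor is $10$. The choice $r=0.38^{10}$ gives $C_{10,1000}<6.6$. Hence $132$ is a valid critical value at $\alpha=0.05$.

## 4 Lower bounds for gamma responses

Fix $s$, $B$ and $k$. We call a random array $(E_b^j)_{b\le B,\,j\le k}$ *attainable* in a member of the EDF if its law is a weak limit of the laws of arrays $(E_b^{q_j})$ in null models from that member. The models, the sample sizes and the powers $q_j\in(0,1]$ may vary along the sequence.

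The attainable laws form a closed set, so limits may be taken one after another. Suppose that an attainable array satisfies
$$\mathbb P\Big(\frac1B\sum_{b=1}^B\max_jE_b^j>t\Big)>\alpha.\tag{4.1}$$
By the portmanteau theorem, $\mathbb P(\overline M_B>t)>\alpha$ then holds in some null model with the grid $\{q_1,\dots,q_k,1\}$. In particular, $t_s^*(\alpha,k+1,B)\ge t$.

### 4.1 The construction

The portfolio consists of many small cells. The isotonic fit in a cell is poor only when all of the cell's informative observations fall into the validation set. We choose $q$ so small that only such cells contribute to (2.1). Different splits then use almost disjoint observations. This is the mechanism that makes the tribes function of Ben-Or and Linial (1990) sensitive to noise.

**Lemma 2.** Let $u_1,\dots,u_k\ge0$. For $g=1,\dots,d$, let $m_g>0$ and $v_g,c_g\ge0$, and put $h_{gj}=v_gu_j+c_g$. Let the variables $N_g\sim{\rm Poi}(m_g)$ and the standard exponential variables $\varepsilon_{gi}$ be independent. Given these, let the $A_{gb}$ be independent Bernoulli variables with means $s^{N_g}$. Then the array
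$$E_b^j=\prod_{g:\,A_{gb}=1}\ \prod_{i=1}^{N_g}e^{h_{gj}}\mathbf 1\{\varepsilon_{gi}>h_{gj}\}\tag{4.2}$$
is attainable in the gamma family.

**Proof:** The law of (4.2) is continuous in $(h_{gj})$, so we may assume that all $v_g$ and $u_j$ are positive.

*The model.* Take $\kappa(\theta)=-\log(-\theta)$ and $\phi=1$. For large $n$ and $R$, the feature is a label of one of the following $3d$ classes.

| Class | Logarithm of the mean | Weight |
|---|---|---|
| anchor $g$ | $2gR^2$ | $1$ |
| regular $g$ | $(2g+1)R^2+Rc_g/v_g$ | $v_g/R$ |
| filler $g$ | $(2g+1)R^2+Rc_g/v_g$ | $R^{-3}$ |

Regular class $g$ has probability $m_g/n$. The anchor and filler classes share the remaining probability equally. The predictions equal the true means, and the powers are
$$q_j=\exp(-R^2+Ru_j).$$
The regular and filler classes with index $g$ have the same prediction, and together they form *cell* $g$. A cell is *open* in a split if none of its regular observations is in the training set.

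Let $\Omega_n$ be the event that each of the $B$ training sets meets every anchor class and every filler class. Then $\mathbb P(\Omega_n)\to1$. The joint law of the labels and the splits does not depend on $R$. We fix $n$, condition on labels and splits in $\Omega_n$, and let $R\to\infty$.

*The responses.* Write $\mu_i$ for the mean of $Y_i$. The variables $\zeta_i=V_iY_i/\mu_i$ are independent and gamma distributed, with shape $V_i$ and scale one. As $V_i\to0$, we have $\mathbb P(\zeta_i\le e^{-x/V_i})\to e^{-x}$ for $x>0$. Thus, for regular observations, the variables $\varepsilon_i^R=-V_i\log\zeta_i$ converge in law to independent standard exponential variables. For fillers, $R^{-2}\log\zeta_i\to-\infty$ in probability.

*The isotonic fit.* The weighted training mean at anchor $g$ has logarithm $2gR^2+O_P(1)$. In a cell that is not open, the logarithm is $(2g+1)R^2+O_P(R)$. In an open cell, the logarithm divided by $R^2$ tends to $-\infty$.

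With probability tending to one, the pool adjacent violators algorithm therefore merges each open cell $g$ with anchor $g$. This changes the anchor's mean by a factor $1+o_P(1)$, because the filler weights tend to zero. After these merges the means are increasing, so they form the isotonic fit $\widetilde\mu_i$. Consequently,
$$\log\frac{\mu_i}{\widetilde\mu_i}=\begin{cases}R^2+Rc_g/v_g+O_P(1),& i\text{ in an open cell }g,\\ O_P(R),&\text{otherwise.}\end{cases}$$

*The likelihood ratio.* A validation observation contributes to (2.1) the factor
$$(1+z_i)^{V_i}e^{-z_i\zeta_i},\qquad z_i=q_j(\mu_i/\widetilde\mu_i-1).$$
Outside the open cells, $z_i\to0$ and the factor tends to one in probability. In an open cell $g$, we have $\log z_i=Rh_{gj}/v_g+O_P(1)$. For a filler, $V_i\log(1+z_i)$ and $z_i\zeta_i$ both tend to zero, so its factor also tends to one. For a regular observation,
$$V_i\log(1+z_i)=h_{gj}+o_P(1),\qquad \log(z_i\zeta_i)=\frac R{v_g}\big(h_{gj}-\varepsilon_i^R\big)+O_P(1).$$
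Its factor is therefore $e^{h_{gj}}\mathbf 1\{\varepsilon_i^R>h_{gj}\}+o_P(1)$.

This gives (4.2), with $N_g$ the number of regular observations in cell $g$ and $A_{gb}$ the indicator that the cell is open in split $b$. Finally, let $n\to\infty$. The $N_g$ converge to independent Poisson variables with means $m_g$. Any fixed number of observations fall into the $B$ validation sets asymptotically independently, each time with probability $s$. Hence the $A_{gb}$ have the stated limit law. ∎

The entrywise product of two independent arrays of the form (4.2), with the same $u_j$, is again of this form: one joins the two lists of cells. Products of independent weak limits of such arrays are therefore attainable. We use one list of cells to make the splits independent, and a second list to concentrate large values on an event of small probability.

**Proposition 1.** Let $u_1,\dots,u_k\ge0$, and let $T_1,\dots,T_B$ be independent standard exponential variables.

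(a) The array $e^{u_j}\mathbf 1\{T_b>u_j\}$ is attainable in the gamma family.

(b) Let $p\in(0,1/e)$, and choose either
$$\pi=1,\ \ \gamma(p)=p^{-s}\qquad\text{or}\qquad\pi=s,\ \ \gamma(p)=\frac{s}{ep}.$$
There are variables $G_b\ge0$ and an event $F$ with $\mathbb P(F)\ge p$, jointly independent of $(T_b)$, such that $G_be^{u_j}\mathbf 1\{T_b>u_j\}$ is attainable in the gamma family. Given $F$, we have $G_b=\gamma(p)A_b/\pi$ with i.i.d. Bernoulli variables $A_b$ of mean $\pi$.

**Proof:** In (4.2), put $S_b=\{(g,i):A_{gb}=1,\ i\le N_g\}$. For $N\sim{\rm Poi}(m)$, we have $\mathbb E[Ns^N]=sme^{-(1-s)m}$. Hence
$$r_m:=\frac{\mathbb E[Ns^{2N}]}{\mathbb E[Ns^N]}=se^{-s(1-s)m}\longrightarrow0\qquad\text{as }m\to\infty.\tag{4.3}$$

(a) Take $m_g=m$, $c_g=0$ and $v_g=v=1/(d\,\mathbb E[Ns^N])$. Then
$$E_b^j=e^{u_jv|S_b|}\mathbf 1\{T_b'>u_j\},\qquad T_b'=\min_{(g,i)\in S_b}\varepsilon_{gi}/v,$$
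with $\min\emptyset=\infty$. As $d\to\infty$, the law of large numbers gives $v|S_b|\to1$ and $v|S_b\cap S_{b'}|\to r_m$ for $b\ne b'$. We let $m\to\infty$, with $d$ growing fast enough that these two quantities tend to $1$ and $0$ in probability.

For $t_1,\dots,t_B\ge0$,
$$\mathbb P\big(T_b'>t_b\text{ for all }b\mid S_1,\dots,S_B\big)=\exp\Big(-v\sum_{(g,i)\in\bigcup_bS_b}\ \max_{b:\,(g,i)\in S_b}t_b\Big).$$
The sum differs from $\sum_bt_b|S_b|$ by at most $(\max_bt_b)\sum_{b<b'}|S_b\cap S_{b'}|$. Thus the right-hand side tends to $e^{-\sum_bt_b}$ in probability. So $(T_b')$ converges in law to $(T_b)$, which proves (a).

(b) We add cells with $v_g=0$. They contribute a factor $G_b$ that does not depend on $j$.

For the first choice, add $d$ cells with $m_g=d^{-1/2}$ and $c_g=c=d^{-1/2}\log(1/p)$. With $S_b$ now referring to these cells, $|S_b|$ has mean $(s+o(1))\sqrt d$ and variance $O(\sqrt d)$. Hence $e^{c|S_b|}\to p^{-s}$ in probability. The probability that $\varepsilon_{gi}>c$ for all $g$ and all $i\le N_g$ is $\exp(-\sqrt d(1-e^{-c}))$, which tends to $p$. On that event, $G_b=e^{c|S_b|}$ for every $b$. The vectors $(G_b)$ are tight, and any weak limit point equals $(p^{-s},\dots,p^{-s})$ with probability at least $p$.

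For the second choice, add one cell with $m_g=1$ and $e^{-c_g}=ep$. The event $F=\{N_g=1,\ \varepsilon_{g1}>c_g\}$ has probability $p$. On $F$, we have $G_b=A_{gb}/(ep)$, and the $A_{gb}$ are i.i.d. with mean $s$. ∎

### 4.2 Failure of the critical value $1/\alpha$

**Theorem 2.** Fix $s\in(0,1)$ and $B\ge2$. There is a sequence of gamma null models, sample sizes and grids along which
$$(M_1,\dots,M_B)\ \longrightarrow\ (1/U_1,\dots,1/U_B)\quad\text{in law},$$
where the $U_b$ are independent and uniform on $(0,1)$. For every $\alpha\in(0,1)$, there are a gamma null model and a sample size such that
$$\mathbb P(\overline M_B>1/\alpha)>\alpha$$
for all sufficiently fine grids.

**Proof:** Apply Proposition 1(a) with $u_j=j/\sqrt k$ and let $k\to\infty$. Then $\max_je^{u_j}\mathbf 1\{T_b>u_j\}\to e^{T_b}=:1/U_b$. Thus the maxima $M_b'=\max_jE_b^{q_j}$ have the stated joint limit along a suitable sequence.

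Adding $q=1$ to the grid gives $M_b\ge M_b'$. By Theorem 1 for one split, $M_b$ is stochastically at most $1/U_b$. Hence $\mathbb E[\arctan M_b-\arctan M_b']\to0$, and $(M_b)$ has the same limit.

For $B\ge2$ independent standard uniform variables and every $t>1$, one has $\mathbb P(B^{-1}\sum_b1/U_b>t)>1/t$; see Chen et al. (2024, Proposition 4). This gives the strict inequality for one model, one sample size and one grid $\mathcal I_0$.

Keep that model and sample size. Let $\omega$ be the largest of the moduli of continuity of the functions $q\mapsto E_b^q$ on $[0,1]$. Suppose that a grid has a point within distance $\eta$ of every $q\in(0,1]$. Using it in place of $\mathcal I_0$ lowers $\overline M_B$ by at most $\omega(\eta)$. Since $\omega(\eta)\downarrow0$ almost surely, the strict inequality persists for small $\eta$. ∎

**Example:** For $B=2$, the limiting type I error is $\alpha+\tfrac12\alpha^2\log(2/\alpha-1)$, which is about $5.46\%$ at $\alpha=5\%$. As $B\to\infty$, the limiting error tends to one, because $1/U_b$ has infinite mean.

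### 4.3 The universal critical value

**Theorem 3.** Let $s\in(0,1)$, $\alpha\in(0,1/5]$ and $K,B\ge2$. Then
$$\max\Big\{\alpha^{1-s},\frac se\Big\}\Big(\Lambda-2-2\sqrt{s^{-1}\log(1+\Lambda)}\Big)\ \le\ \alpha\,t_s^*(\alpha,K,B)\ \le\ \min\big\{K,\ \Lambda+2+\log(1+\Lambda)\big\},$$
and
$$\liminf_{B\to\infty}\alpha\,t_s^*(\alpha,K,B)\ \ge\ \max\Big\{\alpha^{1-s},\frac se\Big\}(K-1).$$
The lower bounds already hold within the gamma family. In particular,
$$\Lambda-2-2\sqrt{\log(1+\Lambda)}\ \le\ \alpha\,t^*(\alpha,K,B)\ \le\ \Lambda+2+\log(1+\Lambda).\tag{4.4}$$

**Proof:** The upper bound is Theorem 1. For the lower bound, put $y=2\sqrt{s^{-1}\log(1+\Lambda)}$. We may assume $\Lambda>2+y$, since otherwise there is nothing to prove. Then $K\ge3$.

Let $k=K-2$ and $\rho\in(0,1)$. Apply either choice in Proposition 1(b) to the $K-1$ values $u_j=j\log(1/\rho)$, $j=0,\dots,k$. Let $J_b$ be the largest $j\le k$ with $T_b>u_j$, so that $\mathbb P(J_b\ge j)=\rho^j$ for $j\le k$. Given $F$, the maximum in row $b$ equals $\gamma(p)H_b$, where the variables $H_b=A_b\rho^{-J_b}/\pi$ are i.i.d. Their moments given $F$ are
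$$\mathbb E[H_b]=1+k(1-\rho),\qquad \mathbb E[H_b^2]=\frac{\rho(\rho^{-k}-1)+\rho^{-k}}\pi\le\frac{2\rho^{-k}}s.$$

Choose $\rho=B^{-1/k}$. Then $\mathbb E[H_b]\ge1+(K-2)(1-B^{-1/K})\ge\Lambda-1$ and $\mathbb E[H_b^2]\le2B/s$. We bound the lower tail of $\overline H=B^{-1}\sum_bH_b$ as in Maurer (2003). The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
$$\mathbb E\big[e^{-\eta\overline H}\mid F\big]\le\exp\big(-\eta(\Lambda-1)+\eta^2/s\big),\qquad\eta>0.$$
With $\eta=sy/2$, Markov's inequality yields
$$\mathbb P\big(\overline H\le\Lambda-1-y\mid F\big)\le e^{-sy^2/4}=\frac1{1+\Lambda}.$$

Thus (4.1) holds with $t=\gamma(p)(\Lambda-1-y)$ whenever $p>p_0:=\alpha(1+\Lambda)/\Lambda$. Such $p$ are admissible, because $p_0<0.3<1/e$. For both choices of $\gamma$, we have $\gamma(p_0)\ge\gamma(\alpha)\Lambda/(1+\Lambda)$. Letting $p\downarrow p_0$, we obtain
$$t_s^*(\alpha,K,B)\ge\gamma(\alpha)\frac\Lambda{1+\Lambda}(\Lambda-1-y)\ge\gamma(\alpha)(\Lambda-2-y).$$
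The two values of $\alpha\gamma(\alpha)$ are $\alpha^{1-s}$ and $s/e$. This proves the first claim, and (4.4) follows by letting $s\uparrow1$.

For the second claim, use the same array for any $K\ge2$, but keep $\rho$ and $p\in(\alpha,1/e)$ fixed. Given $F$, the law of large numbers gives $\overline H\to1+(K-2)(1-\rho)$ as $B\to\infty$. Hence $\liminf_Bt_s^*\ge\gamma(p)\big(1+(K-2)(1-\rho)\big)$. Now let $\rho\downarrow0$ and $p\downarrow\alpha$. ∎

**Remark 1.**

- If $K$ is much larger than $\log B$, then $\Lambda\sim\log B$. As $B\to\infty$, a critical value for all split ratios must then pay asymptotically the same factor as for arbitrarily dependent p-values. The overlap of the splits and the use of isotonic regression save nothing to first order.
- For $\alpha\le1/5$, a critical value that is valid for all $B$, all $s$ and all grids of $K$ points is at least $(K-1)/\alpha$. The sub-sampled split *mean* power statistic of Delong and Wüthrich is $(BK)^{-1}\sum_b\sum_qE_b^q$, which is at least $\overline M_B/K$. Whenever the corrected maximal power test rejects, the mean power statistic is therefore at least $(1-1/K)/\alpha$. At the critical value $K/\alpha$, the mean power test rejects on every sample on which the maximal power test does.

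## 5 Other members of the EDF

The construction of Section 4 uses gamma laws with very small shape. The failure itself needs only the central limit theorem, so it also affects normal, Poisson and binomial responses.

**Theorem 4.** Fix a member of the EDF and a dispersion for which the weight $1$ is admissible. Fix a non-empty open interval in the mean domain, and consider null models with predictions in this interval.

(a) Let $s\in(0,1)$, $K\ge2$ and $0<t<K-1$. The supremum of $\mathbb P(\overline M_B>t)$ over null models with integer weights, grids with at most $K$ points, $n$ and $B$ equals one.

(b) Let $\mathcal I$ be any grid, let $c,t>0$, and let $W$ be standard normal. The supremum of $\mathbb P(\overline M_B>t)$ over null models with unit weights, $s$, $n$ and $B$ is at least
$$\mathbb P\Big(\sum_{q\in\mathcal I}e^{cqW-c^2q^2/2}>t\Big).$$
In particular, it equals one if $t<|\mathcal I|$.

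**Proof:** Integer weights are admissible, since they correspond to averages of i.i.d. responses of weight one. In both parts we use $d$ classes with fixed means $\mu_1<\dots<\mu_d$, and we first let $n\to\infty$. With probability tending to one, the weighted training means of the classes are increasing and interior, so they form the isotonic fit.

Consider one class, with mean $\mu=\kappa'(\theta)$ and $\sigma^2=\phi\kappa''(\theta)$. Let $w^0$ and $w^1$ be its total validation and training weights. Let $Z^0$ and $Z^1$ be the corresponding sums of $V_i(Y_i-\mu)$, divided by $\sigma\sqrt{w^0}$ and $\sigma\sqrt{w^1}$. The delta method gives
$$\widehat\Xi-\theta=(1+o_P(1))\frac{\sigma Z^1}{\kappa''(\theta)\sqrt{w^1}}.$$
Suppose that $q\sqrt{w^0/w^1}=O_P(1)$. A second-order expansion of $\kappa$ then shows that the class contributes to $\log E^q$ the term
$$aZ^0-\frac{a^2}2+o_P(1),\qquad a=q\sqrt{w^0/w^1}\,Z^1.\tag{5.1}$$
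We shall also use that, for non-negative numbers $x_j$,
$$0\le\sum_jx_j-\max_jx_j\le\sum_{i<j}\sqrt{x_ix_j}.\tag{5.2}$$

(a) For each $g$, an observation belongs to class $g$ and has weight $n^2$ with probability $m/n$. We call these observations heavy. All other observations have weight one and a uniformly distributed class. Put $q_j=u_j\sqrt{(1-s)/(dn)}$ with $u_j>0$, $j=1,\dots,K-1$.

Let $N_g$ count the heavy observations of class $g$, and let $A_{gb}$ indicate that all of them are in validation set $b$. These variables have the same limit law as in Lemma 2, with $m_g=m$. Moreover, $q_j\sqrt{w^0/w^1}=u_jA_{gb}\sqrt{N_g}+o_P(1)$. If $A_{gb}=1$ and $N_g\ge1$, then $Z^0$ agrees up to $o_P(1)$ with the standardized residual of the heavy observations, which does not depend on $b$.

We apply the central limit theorem conditionally on the classes, weights and splits. By (5.1), the array with
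$$\log E_b^j=u_j\sum_{g=1}^dA_{gb}\sqrt{N_g}\,Z^1_{gb}\,\xi_g-\frac{u_j^2}2\sum_{g=1}^dA_{gb}N_g(Z^1_{gb})^2$$
is attainable. Here the variables for different $g$ are i.i.d., and $\xi_g$ and each $Z^1_{gb}$ are standard normal. The three objects $\xi_g$, $(Z^1_{gb})_b$ and $(N_g,(A_{gb})_b)$ are independent.

The terms of the first sum are centered, with variance $\varsigma^2=\mathbb E[Ns^N]$. Their correlation between two splits is at most $r_m$ in absolute value. Replace $u_j$ by $u_j/(\varsigma\sqrt d)$, let $d\to\infty$, and then let $m\to\infty$. The central limit theorem, the law of large numbers and (4.3) show that
$$E_b^j=\exp(u_jW_b-u_j^2/2)$$
is attainable, with independent standard normal $W_b$. By (5.2),
$$\mathbb E\big[\max_jE_b^j\big]\ge K-1-\sum_{i<j}e^{-(u_i-u_j)^2/8}.$$
This exceeds $t$ if the $u_j$ are far enough apart. The law of large numbers in $B$ and (4.1) complete the proof of (a).

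(b) Let the classes be equally likely, with unit weights, and put $\lambda=\sqrt{s/(1-s)}$. Two validation sets share asymptotically a fraction $s^2$ of the sample. By the central limit theorem, the standardized sums converge jointly to
$$Z^0_{gb}=\sqrt s\,Z_g+\sqrt{1-s}\,W_{gb},\qquad Z^1_{gb}=\sqrt{1-s}\,Z_g-\sqrt s\,W_{gb},$$
where all $Z_g$ and $W_{gb}$ are independent and standard normal. By (5.1), the limiting array is
$$E_b^q=\prod_{g=1}^d\exp\Big(q\lambda Z^1_{gb}Z^0_{gb}-\tfrac12q^2\lambda^2(Z^1_{gb})^2\Big),\qquad q\in\mathcal I.$$
Its rows are i.i.d. given $\mathbf Z=(Z_g)$. As $B\to\infty$, the average of the row maxima therefore converges to $\mathbb E[\max_qE_1^q\mid\mathbf Z]$.

The variable $E_1^q$ is the density of a law under which all $Z^1_{g1}$ and $Z^0_{g1}-q\lambda Z^1_{g1}$ are independent and standard normal. Under that law, the variables $Z_g=\sqrt sZ^0_{g1}+\sqrt{1-s}Z^1_{g1}$ are i.i.d. centered normal with variance $1+h$, where $h=2qs+q^2s^2/(1-s)$. Hence
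$$\mathbb E[E_1^q\mid\mathbf Z]=(1+h)^{-d/2}\exp\Big(\frac h{2(1+h)}\sum_{g=1}^dZ_g^2\Big).$$
Take $s=c/\sqrt{2d}$ and let $d\to\infty$. The logarithm of this expression is $cqW^{(d)}-c^2q^2/2+o_P(1)$, where $W^{(d)}=(\sum_gZ_g^2-d)/\sqrt{2d}$ converges in law to $W$.

For $q\ne q'$, Gaussian integration gives
$$\mathbb E\Big[\sqrt{E_1^qE_1^{q'}}\Big]=\Big(1+\frac{\lambda^2(q-q')^2}4\Big)^{-d/2}\longrightarrow0,$$
because $d\lambda^2\to\infty$. By (5.2), $\mathbb E[\max_qE_1^q\mid\mathbf Z]$ thus converges in law to $\sum_qe^{cqW-c^2q^2/2}$. Choosing first $d$, then $B$ and then $n$ large proves the bound. The last statement follows by letting $c\downarrow0$. ∎

**Example:** Take $\mathcal I=\{0.1,0.2,\dots,1\}$, $t=20$ and $c=2$. By Jensen's inequality, the sum in Theorem 4(b) is at least $10\exp(1.1W-0.77)$. This exceeds $20$ when $W>1.331$, an event of probability greater than $0.09$. Thus, in every member of the EDF, the nominal $5\%$ test on this grid has type I error above $9\%$ for some null model with unit weights, some small $s$, and large $B$ and $n$.

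## 6 Conclusions

The validity of the split maximal power L$q$RT does not extend from one split to several. For $\alpha\le1/5$ and $K,B\to\infty$, a guarantee over all null models, split ratios and grids costs asymptotically the factor $K(1-B^{-1/K})$. Theorem 1 supplies an explicit critical value that attains it.

Our lower bounds are worst-case statements. The examples use extreme weights or small split ratios, and they do not contradict the small type I errors in the simulations of Delong and Wüthrich. The first lower bound in Theorem 3 is informative only when $\Lambda$ is large. At a fixed split ratio we have determined the order of the universal critical value, but its leading constant remains open.
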